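# Optimal Polynomial Sub-Value Functions Can Yield Controllers That Do Not Converge to Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jones and Peet gave a hierarchy of Sum-of-Squares (SOS) problems whose solutions converge in $L^1$ to the value function of an Optimal Control Problem (OCP). They also bounded the loss of the associated controller by the $W^{1,\infty}$ error. We show that the $L^1$ convergence cannot be improved to convergence of the closed-loop cost, even for exact solutions of the hierarchy and almost every initial state. We construct two polynomial OCPs in which the loss stays above a constant along a set of degrees of positive density. In the first, the solution at each of these degrees is unique and converges uniformly on the region of integration, but its controller leaves that region. In the second, the region contains every state reachable from the initial set, and failure occurs for every solution that is even in the controlled state. Such solutions always exist. This example has 50 states with the uniform weight, or three states with a weight that vanishes on a plane. Both results persist if the SOS constraints are replaced by pointwise nonnegativity.

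## I. Introduction

Consider the family of OCPs with Value Function (VF)

$$V(z_0,t_0)=\inf_{\mathbf v}\Big\{\int_{t_0}^T c(z(t),\mathbf v(t),t)\,dt+g(z(T))\Big\},\qquad \dot z=f(z,\mathbf v),\quad \mathbf v(t)\in U,\quad z(t_0)=z_0. \tag{1}$$

Given a smooth approximation $P$ of $V$, the standard controller selects

$$\mathbf v(t)\in\arg\min_{v\in U}\{c(z(t),v,t)+\nabla_zP(z(t),t)^Tf(z(t),v)\}. \tag{2}$$

Building on [2], Jones and Peet [1] compute $P=P_d$ by maximizing a weighted integral over $\Lambda\times[0,T]$ among SOS-certified subsolutions of degree $d$ of the Hamilton–Jacobi–Bellman (HJB) equation. They prove that $P_d\to V$ in $L^1$ [1, Prop. 5]. They also prove that the loss of (2) is at most $C\|P-V\|_{W^{1,\infty}}$, with the norm taken over a set containing the reachable states [1, Thm. 4].

These two results do not combine, since polynomials cannot converge in $W^{1,\infty}$ to a VF with a kink. Nevertheless, such controllers perform well in computations [1], [3]. One may hope that the optimality of $P_d$ supplies what its convergence does not. We ask two questions.

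**Q1:** If $P_d$ is unique and converges uniformly on $\Lambda\times[0,T]$, must its controller become optimal from almost every initial state in $\Lambda$?

**Q2:** If $\Lambda$ contains every state reachable from a set $X_0$, must the controllers of optimal solutions $P_d$ become optimal from almost every initial state in $X_0$?

### A. Q1: Unique optimal solutions

Henrion and Pauwels [4] showed that maximizing sequences of subsolutions converge along optimal trajectories, which suggests that approximation on the initial set may suffice. For discounted problems, Gaitsgory, Rossomakhine and Thatcher [5] proved near optimality of controls of the form (2) under additional uniqueness and regularity hypotheses. On the other hand, the closed loop need not stay in the region of interest [3]. In a one-state Markov decision problem with a fixed feature, the unique minimizer of the Bellman residual can give a poor policy [6, Example 3].

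We answer **Q1** negatively in Theorem 1. For an OCP with three states we find the unique solution of the hierarchy in closed form, at a set of degrees of positive density. Its controller loses at least $1/3$ from almost every point of $\Lambda$.

### B. Q2: Failure inside the region of integration

The closest earlier result is [7], where an example shows that $W^{1,p}$ convergence with $p<\infty$ does not guarantee good performance. That result concerns general candidate VFs, not the solutions of the hierarchy. In the positive direction, suitable regularizations of the true VF give asymptotically optimal feedback under semiconcavity and stability hypotheses [8]. To our knowledge, the published literature does not decide whether the polynomials selected by the hierarchy can fail.

Our main result, Theorem 2, answers **Q2** negatively. Along a set of degrees of positive density, every solution that is even in the controlled state eventually loses at least $7/8$ from almost every point of $X_0$. The failure is caused by the objective: at the same degrees, other feasible even polynomials have loss $O(1/d)$ (Prop. 2).

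The construction uses a constant state whose effect on the VF has a known best polynomial approximation. The error of that approximation, at least of order $d^{-6}$ at most points, breaks ties between optimal inputs in a direction that we choose. The rest of the VF can be approximated to order $d^{-24}$, too accurately to interfere. The controller therefore steers to the exact point where a ridge of the VF begins, and remains on the ridge.

We use two classical ideas: best one-sided approximation by interpolation at quadrature nodes [9], and an integral formula of Bernstein's type for the error in approximating $|y|$ [10]. The monotonicity of $V-P$ along optimal trajectories appears in [4].

## II. Notation

We write $|\cdot|$ for the Euclidean norm, $\mathbb D\subset\mathbb R^2$ for the closed unit disk, $q_+=\max\{q,0\}$, and $\mathrm T_k$ for the Chebyshev polynomial of degree $k$. We set $\mathcal LP=\partial_tP+\nabla_zP^Tf$. The letter $C$ denotes positive constants that depend only on the OCP.

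For $\Omega=\{h_\Omega\ge0\}$, $U=\{h_U\ge0\}$ and $h_T=t(T-t)$, let

$$\mathcal K_D=\{\sigma_0+\sigma_1h_\Omega+\sigma_2h_U+\sigma_3h_T:\ \sigma_i\text{ is SOS in }(z,v,t),\ \deg\sigma_i\le D\}.$$

We call $\mathcal K=\bigcup_D\mathcal K_D$ *Archimedean* if it contains $R-|z|^2-|v|^2-t^2$ for some $R$. The classical facts (F1)–(F5) that we use are stated in the Appendix.

## III. SOS Problems And Their Controllers

Let $c,g,f$ be polynomial and let $\Omega,U$ be compact. As in [1], we assume that no trajectory starting in $\Lambda$ leaves $\Omega$ within time $T$. The SOS problem of [1] is

$$\max_{\deg P\le d}\int_{\Lambda\times[0,T]}wP\,dz\,dt\quad\text{subject to}\quad c+\mathcal LP\in\mathcal K_d,\quad g-P(\cdot,T)\in\mathcal K_d. \tag{SOS}$$

In [1] the terminal certificate involves only $z$ and $h_\Omega$. This is equivalent, as one sees by fixing $(v,t)\in U\times[0,T]$ in a certificate. We denote by (POS) the problem in which membership of $\mathcal K_d$ is relaxed to nonnegativity on $\Omega\times U\times[0,T]$.

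The cost of any trajectory equals

$$P(z_0,t_0)+\int_{t_0}^T(c+\mathcal LP)\,dt+g(z(T))-P(z(T),T). \tag{3}$$

Hence every feasible $P$ satisfies $P\le V$ on $\Lambda\times[0,T]$.

In our examples, $\Lambda$ has interior and $w>0$ almost everywhere, so the objective has bounded superlevel sets on the feasible set. Also, $h_\Omega,h_U,h_T$ are simultaneously positive on an open set, so $\mathcal K_d$ is closed. Thus both problems have solutions whenever they are feasible.

**Definition 1.** A measurable input $\mathbf v:[0,T]\to U$ is *greedy* for $P$ from $z_0$ if (2) holds for almost every $t$ along its trajectory from $(z_0,0)$. Its *loss* is its cost minus $V(z_0,0)$.

Our results apply to all greedy inputs, so they do not depend on how a minimizer in (2) is selected.

## IV. A Constant State That Breaks Ties

### A. The common form of the examples

From now on $T=3$ and $\tau=3-t$. The state is $z=(x,s)\in\mathbb R^n\times\mathbb R^2$, the input is $v=(u,\theta,b)$, and

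$$\dot x=f_0(v),\qquad \dot s=0,\qquad h_\Omega=81-|x|^2-|s|^2.$$

For an integer $N$, fixed after Lemma 3, put

$$y=\mathrm T_N(s_1),\quad \rho(b)=\tfrac12b(3-b^2),\quad Q=\tau(136-|x|^2),\quad a=-\mathcal LQ=136-|x|^2+2\tau x^Tf_0.$$

The running cost is $c=c_0(x,v,t)+a\rho(b)y$. Both examples have the following properties.

- **(A1)** $\mathcal K$ is Archimedean, and $|f_0|\le1$ and $|b|<2$ on $U$.
- **(A2)** For fixed $(x,t)$, every value of $(f_0,c_0)$ attained on $U$ is attained both with $b=1$ and with $b=-1$.

By (A1), $a\ge136-81-54=1$ on $\Omega\times U\times[0,3]$. The identity

$$1\pm\rho(b)=\tfrac12(1\pm b)^2(2\mp b) \tag{4}$$

shows that $|\rho(b)|\le1$ on $U$, and $\rho(\pm1)=\pm1$.

Along any trajectory, $\int_{t_0}^3a\,dt=Q(x_0,t_0)$. So the term $a\rho(b)y$ contributes at least $-|y|Q(x_0,t_0)$ to the cost, with equality if $\rho(b)y=-|y|$. By (A2) and $a>0$, a point $v\in U$ attains the minimum in (2) if and only if

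$$\rho(b)y=-|y|\quad\text{and}\quad v\text{ minimizes }c_0+\xi^Tf_0,\qquad\text{where }\xi:=\nabla_xP-2\tau|y|x. \tag{5}$$

### B. A polynomial minorant of $-|y|$

**Lemma 1.** *For each even $m\ge2$ there is a polynomial $p$ of degree at most $2m-2$ such that $e(y):=-|y|-p(y)$ is nonnegative on $\mathbb R$ and*

$$\frac{\mathrm T_m(y)^2}{25m^3}\le e(y)\le\frac{\mathrm T_m(y)^2}{m}\qquad\text{for }|y|\le1. \tag{6}$$

*Proof.* Since $m$ is even, $\mathrm T_m(i\omega)^2=\cosh^2(m\operatorname{arsinh}\omega)$. For $\omega\ge0$ this lies between $1+m^2\omega^2$ and $\cosh^2(m\omega)$. Define

$$e(y)=\frac2\pi\int_0^\infty\frac{\omega^2}{y^2+\omega^2}\,\frac{\mathrm T_m(y)^2}{\mathrm T_m(i\omega)^2}\,d\omega\ \ge0.$$

From $|y|=\frac2\pi\int_0^\infty y^2(y^2+\omega^2)^{-1}d\omega$ we obtain

$$|y|+e(y)=\frac2\pi\int_0^\infty\frac{y^2\mathrm T_m(i\omega)^2+\omega^2\mathrm T_m(y)^2}{(y^2+\omega^2)\,\mathrm T_m(i\omega)^2}\,d\omega.$$

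The numerator vanishes at $y=\pm i\omega$, so the integrand is a polynomial in $y$ of degree at most $2m-2$. The integral converges for every real $y$, so it is also such a polynomial. Call it $-p$.

The upper bound in (6) follows from $\int_0^\infty(1+m^2\omega^2)^{-1}d\omega=\pi/(2m)$. For the lower bound, integrate only over $[0,1/m]$, where $(y^2+\omega^2)\mathrm T_m(i\omega)^2\le2\cosh^21<5$. ∎

### C. Cubature on chords of the disk

For $\nu\ge2$ let $\varphi_j=(2j-1)\pi/(2\nu)$, $1\le j\le2\nu$. Define a positive measure $\mu$ on $\mathbb D$ by

$$\int F\,d\mu=\frac{\pi}{2\nu}\sum_{j=1}^{2\nu}\sin^2\varphi_j\int_{-1}^1F(\cos\varphi_j,\beta\sin\varphi_j)\,d\beta.$$

Its support consists of the chords on which $\mathrm T_\nu(s_1)=0$.

**Lemma 2.** *Let $F(s)$ be a polynomial of degree at most $2\nu-3$.*

1. *$\int_{\mathbb D}F\,ds=\int F\,d\mu$.*
2. *If $F\ge-408\,\mathrm T_\nu(s_1)^2$ on $\mathbb D$ and $\int F\,d\mu\le\eta\le\nu^{-7}$, then $\max_{\mathbb D}|F|\le C\nu^{7/2}\eta^{1/2}$.*

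*Proof.* We have

$$\int_{\mathbb D}F\,ds=\frac12\int_{-1}^1\int_0^{2\pi}F(\cos\varphi,\beta\sin\varphi)\sin^2\varphi\,d\varphi\,d\beta.$$

The integrand is a trigonometric polynomial in $\varphi$ of degree less than $2\nu$. The rule with $2\nu$ equally spaced nodes integrates it exactly, which proves Statement 1.

For Statement 2, note that $F\ge0$ on each chord and $\sin^2\varphi_j\ge\nu^{-2}$. So each $\beta$-integral in the definition of $\mu$ is at most $\nu^3\eta$. By (F3), $0\le F\le\eta':=4\nu^5\eta$ on every chord.

Fix $\beta\in[-1,1]$, and put $G(\varphi)=F(\cos\varphi,\beta\sin\varphi)$ and $H=\max|G|$. By (F3), $|G''|\le4\nu^2H$. Hence, for all real $h$,

$$-408\nu^2h^2\le G(\varphi_j+h)\le\eta'+G'(\varphi_j)h+2\nu^2Hh^2.$$

Taking the discriminant gives $G'(\varphi_j)^2\le4\nu^2\eta'(408+2H)$. The interpolation formula (F4) now yields

$$H\le\eta'+2\nu\sqrt{\eta'(408+2H)}.$$

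Since $\nu^2\eta'\le4$, this implies first $H\le C$, and then $H\le C\nu\sqrt{\eta'}$. The curves $\varphi\mapsto(\cos\varphi,\beta\sin\varphi)$ cover $\mathbb D$. ∎

### D. An SOS certificate of the right degree

Our set of degrees is

$$\mathcal D=\{d\in\mathbb N:\ 3N\le(d\bmod4N)\le4N-3\}.$$

It has density $(N-2)/(4N)$. To $d\in\mathcal D$ we associate the even integer $m$ and the integer $\nu=mN$ for which

$$2\nu-N\le d\le2\nu-3.$$

We take $p,e$ from Lemma 1 for this $m$, and $\mu$ for this $\nu$. Since $\mathrm T_m(y)=\mathrm T_\nu(s_1)$, the error $e(y)$ vanishes on the support of $\mu$.

**Lemma 3.** *Under (A1), if $N\ge3$ is sufficiently large, then for every $d\in\mathcal D$ the polynomial $p(y)Q$ has degree at most $d$, and $a\rho(b)y+\mathcal L(p(y)Q)\in\mathcal K_d$.*

*Proof.* The degree is at most $2\nu-2N+3\le d$. The polynomials $a(2\mp b)$ are strictly positive on $\Omega\times U\times[0,3]$. By (F1) and (4), $a(1\pm\rho(b))\in\mathcal K_{D_0}$ for some $D_0$ independent of $N$ and $d$. Now

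$$a\rho(b)y+\mathcal L(p(y)Q)=\tfrac12a(1+\rho(b))\,(y-p(y))+\tfrac12a(1-\rho(b))\,(-y-p(y)).$$

The univariate polynomials $\pm y-p(y)$ are nonnegative on $\mathbb R$. They are therefore SOS, of degree at most $2\nu-2N$ in $s_1$. The right side lies in $\mathcal K_{2\nu-2N+D_0}$, so any $N\ge\max\{3,D_0\}$ suffices. ∎

In each example we fix such an $N$. Then $d$, $m$ and $\nu$ are comparable.

## V. A Unique Optimal Solution Whose Controller Fails

**Example 1.** Let $n=1$, $v=(u,\theta,b)\in\mathbb R^3$, and

$$h_U=3-|v|^2,\quad f_0=\rho(u),\quad c_0=(x-3-\rho(\theta))^2,\quad g=0,\quad \Lambda=[2,4]\times\mathbb D,\quad w\equiv1.$$

Since $[-1,1]^3\subset U$, the triple $(\rho(u),\rho(\theta),\rho(b))$ ranges over exactly $[-1,1]^3$, and (A2) holds. Property (A1) follows from (4) and $9-t^2=2h_T+\tau^2$. Trajectories from $\Lambda$ have $|x|\le7$, so they stay in $\Omega$.

The minimum of $c_0$ over $\theta$ is the squared distance from $x$ to $[2,4]$. Thus it is optimal to stand still in $\Lambda$, and $V=-|y|Q$ on $\Lambda\times[0,3]$.

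**Theorem 1.** *In Example 1, for every $d\in\mathcal D$, both (SOS) and (POS) have the unique solution $P_d=p(y)Q$. The error $V-P_d$ and all its derivatives in $(x,t)$ are $O(1/d)$, uniformly on $\Lambda\times[0,3]$. From every $(x_0,s)\in\Lambda$ with $\mathrm T_\nu(s_1)\ne0$, greedy inputs for $P_d$ exist, and each has loss at least $1/3$.*

*Proof.* The polynomial $P_d$ is feasible by Lemma 3, since $c_0$ is a square of degree $6\le d$ and $P_d(\cdot,3)=0$. The error bounds follow from $V-P_d=e(y)Q$ and (6).

Let $P$ solve either problem, and put $E=P_d-P$. Then $\int_{\Lambda\times[0,3]}E\le0$. Since $P\le V$ and $0\le Q\le408$, we also have

$$E\ge-e(y)Q\ge-408\,\mathrm T_\nu(s_1)^2\quad\text{on }\Lambda\times[0,3].$$

By Lemma 2(1), the continuous function $(x,t)\mapsto\int E\,d\mu$ is nonnegative and has nonpositive integral. It therefore vanishes. Lemma 2(2) with $\eta=0$ gives $E=0$ on $\Lambda\times[0,3]$, so $P=P_d$.

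For $P_d$, Eq. (5) gives $\xi=2\tau e(y)x$, and $e(y)>0$ by (6). An input is therefore greedy exactly when, almost everywhere, $\rho(b)y=-|y|$, $\theta$ minimizes $c_0$, and $\dot x=-\operatorname{sign}x$ whenever $x\ne0$. Such inputs exist, and all give $x(t)=(x_0-t)_+\le4-t$. Their loss is at least $\int_2^3(t-2)^2dt=1/3$. ∎

## VI. A Value Function With A Ridge And Fast SOS Approximations

In Example 1 the loss is incurred outside $\Lambda$. We now build an OCP in which it is incurred inside.

### A. The optimal control problem

Let $\Gamma(q)=\gamma_0(q-q^3)^{97}$, with $\gamma_0$ chosen so that $\int_0^1\Gamma=1$, and let $\gamma(r)=\int_r^1\Gamma$. Then $\gamma$ is an even polynomial. It decreases from $1$ to $0$ on $[0,1]$ and increases on $[1,\infty)$.

Define the polynomial $R$ by

$$\Gamma(\tau+\chi)=\Gamma(\tau)+\Gamma'(\tau)\chi+R(\tau,\chi)\chi^2.$$

Fix $B$ so large that $\frac34B+R>0$ on $[0,3]\times[0,9]$, that $\Gamma'^2<B\Gamma$ on $(0,1)$, and that $B\ge4\max_{[0,1]}\Gamma$. Put

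$$\kappa(x,t)=\tfrac18\big(\Gamma(\tau)-\Gamma'(\tau)^2/B-B|x|^2\big).$$

Then

$$\kappa\le0\ \text{ if }t\le2\text{ or }|x|\ge\tfrac12,\qquad 0<\kappa(0,t)\le\tfrac18\Gamma(\tau)\ \text{ if }2<t<3. \tag{7}$$

**Example 2.** Let $1\le n\le48$, $v=(u,\theta,b)\in\mathbb R^n\times\mathbb R\times\mathbb R$, and

$$h_U=(1-\theta^2)^3-|u|^2-(b^2-1)^2,\qquad f_0=u,\qquad c_0=-\kappa\theta^2,\qquad g=\gamma(|x|),$$

$$\Lambda=\{|x|\le5\}\times\mathbb D,\qquad X_0=\{|x|\le1\}\times\mathbb D,\qquad w=|x|^{48-n}.$$

The task is to reach the unit sphere at speed at most one. The input $\theta$ acts as a brake, and braking earns the reward $\kappa$. For $n=48$ the weight is $w\equiv1$.

Trajectories from $X_0$ have $|x|\le4$ and stay in $\Lambda$. Trajectories from $\Lambda$ have $|x|\le8$ and stay in $\Omega$. Property (A2) is clear. Property (A1) follows from

$$1-|u|^2-\tfrac34\theta^2=h_U+(b^2-1)^2+\theta^2(\theta^2-\tfrac32)^2, \tag{8}$$

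together with $4-2b^2=1-(b^2-1)^2+(b^2-2)^2$ and $9-t^2=2h_T+\tau^2$.

Write $r=|x|$, $\Gamma_1=\Gamma\mathbf 1_{[0,1]}$ and $\Gamma_2=-\Gamma\mathbf 1_{[1,\infty)}$. Define

$$G_1(q)=\int_q^1\Gamma_1,\qquad G_2(q)=\int_1^q\Gamma_2,\qquad V_0(x,t)=G_1(r+\tau)+G_2(r-\tau).$$

Then $V_0$ is the terminal cost obtained by moving radially to the unit sphere at unit speed and stopping on arrival. It vanishes exactly when $|r-1|\le\tau$. For $2<t<3$ it has a conical ridge at $x=0$.

### B. Certified approximations of high order

**Proposition 1.** *For every sufficiently large odd $M$ there is a polynomial $J(x,t)$, even in $x$ and of degree at most $CM^2$, such that*

$$\mathcal LJ-\kappa\theta^2\in\mathcal K_{CM^2},\qquad g-J(\cdot,3)\in\mathcal K_{CM^2}.$$

*Moreover, for all $t\in[0,3]$,*

$$\max_{|x|\le9}|V_0-J|\le CM^{-1},\qquad\int_{|x|\le5}w|V_0-J|\,dx\le CM^{-48}.$$

*Proof.* Put $\varepsilon=M^{-48}$. Write $F\succeq F'$ if $F-F'\in\mathcal K_{CM^2}$, where $C$ may increase finitely many times.

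**Part 1 of Proof: Construction.** Let $k(q)$ be the multiple of the even polynomial $(\mathrm T_M(q/9)/q)^{52}$ with $\int_{-9}^9k=1$. For odd $M$ we have $|\mathrm T_M(q)|=|\sin(M\arcsin q)|$ on $[-1,1]$. Hence $0\le k(q)\le CM\min\{1,(M|q|)^{-52}\}$ on $[-9,9]$, and

$$\int_{-9}^9|q|^jk(q)\,dq\le CM^{-j},\qquad0\le j\le49.$$

On $[-9,9]$, the function $\psi(r)=\int_{-9}^9|r-q|k(q)\,dq$ is an even polynomial of degree $O(M)$. For $0\le r\le9$,

$$\psi'(r)=2\int_0^rk\in[0,1],\qquad \psi(r)-r=2\int_r^9(q-r)k(q)\,dq\in[0,\delta],$$

where $\delta=\psi(0)\le C/M$. In particular $0\le\psi\le9$, and $\delta\le\frac12$ for large $M$. The moment bounds give

$$\psi(r)-r\le C\varepsilon\ \text{ and }\ 1-\psi'(r)\le C\varepsilon\ \text{ for }r\ge\tfrac12,\qquad\int_0^5r^{47}(\psi(r)-r)\,dr\le C\varepsilon. \tag{9}$$

We also write $\psi$ for the polynomial $\psi(|x|)$.

The functions $\sqrt{\Gamma_i}$ are of class $C^{48}$. By (F3), there are polynomials $S_i$ of degree at most $M$ with $|S_i^2-\Gamma_i|\le C\varepsilon$ on $[-3,12]$. Put $\Phi_1(q)=\int_q^1S_1^2$ and $\Phi_2(q)=\int_1^qS_2^2$, and define

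$$J=\Phi_1(\psi+\tau)+\Phi_2(\psi-\tau)-A\varepsilon(1+\tau).$$

The constant $A$ is independent of $M$ and is chosen large below. Since $|\Phi_i-G_i|\le C\varepsilon$ on $[-3,12]$, we have $|V_0-J|\le C(\psi-r)+C\varepsilon$. Both error bounds follow from this and (9).

**Part 2 of Proof: The terminal certificate.** We have $|x|^2\succeq0$ and $81-|x|^2=h_\Omega+|s|^2\succeq0$. By Lemma 4 in the Appendix, a polynomial in $|x|^2$ of degree $j$ that is nonnegative for $|x|\le9$ lies in $\mathcal K_{Cj}$.

Since $G_1+G_2=\gamma$ on $[0,\infty)$,

$$g-J(\cdot,3)\ge\gamma(r)-\gamma(\psi)+(A-C)\varepsilon\qquad\text{for }r\le9.$$

For $r\le\frac12$ we have $r\le\psi\le1$, so $\gamma(r)\ge\gamma(\psi)$. For $r\ge\frac12$, Eq. (9) gives $|\gamma(r)-\gamma(\psi)|\le C\varepsilon$. Thus, for large $A$, $g-J(\cdot,3)$ is a polynomial in $|x|^2$ that is nonnegative for $|x|\le9$. Hence $g\succeq J(\cdot,3)$.

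**Part 3 of Proof: The HJB certificate.** Differentiation gives

$$\mathcal LJ=S_1(\psi+\tau)^2(1-u^T\nabla\psi)+S_2(\psi-\tau)^2(1+u^T\nabla\psi)+A\varepsilon. \tag{10}$$

The polynomial $1-|\nabla\psi|^2$ depends only on $|x|^2$ and is nonnegative for $|x|\le9$. With (8), this gives

$$2(1\pm u^T\nabla\psi)=|u\pm\nabla\psi|^2+(1-|\nabla\psi|^2)+(1-|u|^2)\succeq\tfrac34\theta^2.$$

Eq. (8) also gives $1\succeq\frac34\theta^2$. Therefore

$$\mathcal LJ\succeq\tfrac38\theta^2\big(S_1(\psi+\tau)^2+2A\varepsilon\big). \tag{11}$$

Let $\alpha(q)=q-q^3$. For $q\in[0,12]$ we have $\alpha(q-\delta)\le\alpha(q)_++C\delta$. Raising this to the odd power $97$ gives $\Gamma(q-\delta)\le3\Gamma_1(q)+C\delta^{97}$. Thus, for large $A$,

$$S_1(q)^2+2A\varepsilon\ge\tfrac13\Gamma(q-\delta)\qquad\text{on }[0,12].$$

The polynomials $\psi$, $9-\psi$, $\tau=(h_T+\tau^2)/3$ and $3-\tau=(h_T+t^2)/3$ lie in $\mathcal K_{CM}$. Apply Lemma 4 with $F=\psi+\tau$. With $\chi:=\psi-\delta$, we obtain

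$$S_1(\psi+\tau)^2+2A\varepsilon\succeq\tfrac13\Gamma(\tau+\chi). \tag{12}$$

Finally,

$$\Gamma(\tau+\chi)-8\kappa=\frac1B\Big(\Gamma'(\tau)+\frac B2\chi\Big)^2+\chi^2\Big(\frac34B+R(\tau,\chi)\Big)+B(|x|^2-\chi^2). \tag{13}$$

Since $0\le\chi\le r$ for $r\le9$, both $|x|^2-\chi^2$ and $\chi(9-\chi)$ lie in $\mathcal K_{CM}$. By (F1), $\frac34B+R$ has a fixed certificate in the generators $\tau(3-\tau)=h_T$ and $\chi(9-\chi)$. Substituting $\chi=\psi-\delta$ into that certificate shows that (13) is $\succeq0$.

Combining (11)–(13) gives $\mathcal LJ\succeq\kappa\theta^2$. ∎

For large $d\in\mathcal D$, take the largest odd $M$ for which the degree bounds in Prop. 1 are at most $d$. Then $M^2$ is comparable to $d$. Define

$$P_d^*=J+p(y)Q.$$

By Prop. 1 and Lemma 3, $P_d^*$ is feasible for (SOS).

The radial motion with $\theta=0$ and $\rho(b)y=-|y|$ costs $V_0-|y|Q$. Hence $P_d^*\le V\le V_0-|y|Q$ on $\Lambda\times[0,3]$. Letting $d\to\infty$ shows that, on this set,

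$$V=V_0-|y|Q,\qquad V-P_d^*=(V_0-J)+e(y)Q. \tag{14}$$

## VII. Optimal Solutions Whose Controllers Fail Inside The Region Of Integration

### A. Even solutions are trapped on the ridge

**Theorem 2.** *Consider Example 2, with any $1\le n\le48$, and either of the problems (SOS) and (POS). For all sufficiently large $d\in\mathcal D$ the following hold.*

1. *Solutions exist, and every solution satisfies $\int_{\Lambda\times[0,3]}w|V-P|\le C/d$. The even part in $x$ of a solution is again a solution.*
2. *There is a set $Z_d\subset\mathbb D$ of area at most $Cd^{-3/2}$ with the following property. Let $P$ be feasible, with objective within $d^{-24}$ of the optimal value, and suppose $\nabla_xP(0,s,t)\equiv0$. Then from every $(x_0,s)\in X_0$ with $s\notin Z_d$, greedy inputs for $P$ exist, and each has loss at least $7/8$.*

*Consequently, for any choice of solutions $P_d$ that are even in $x$, and for almost every initial state in $X_0$, the loss is at least $7/8$ for all sufficiently large $d\in\mathcal D$.*

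In particular, the theorem applies to the solution of least Euclidean coefficient norm, and to the solution itself whenever it is unique. Both are even by symmetry.

*Proof.* Feasibility of $P_d^*$ gives existence. Eq. (14), Prop. 1 and (6) give the error bound. Both problems are convex and invariant under $(x,u)\mapsto(-x,-u)$. This proves Statement 1.

Now let $P$ be as in Statement 2, and put $E=p(y)Q-P$. We first show that $E$ is very small before the ridge begins. We then compare it with $e(y)$, and finally follow the closed loop.

**Part 1 of Proof: A uniform bound on $E$.** We have $\int w(P_d^*-P)\le d^{-24}$. By Lemma 2(1), the same inequality holds with $ds$ replaced by $d\mu$. On the support of $\mu$, Eq. (14) reads $V-P_d^*=V_0-J$. Adding the integral bound of Prop. 1 gives

$$\int_0^3\int_{|x|\le5}\int w\,(V-P)\,d\mu\,dx\,dt\le C\nu^{-24}. \tag{15}$$

The integrand is nonnegative.

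Fix $(x,t)$ with $|x|\le2$ and $\frac14\le t\le2$, and consider the backward cone

$$\Delta=\{(x',t'):|x'-x|\le t-t'\le\tfrac14\}.$$

On $\Delta$ we have $3-t'\ge1$ and $|x'|\le2+(2-t')=1+(3-t')$. Hence $V_0=0$ on $\Delta$.

Let $s$ lie in the support of $\mu$. Then $E=-|y|Q-P$, which equals $V-P$ on $\Delta$. For any $|u|\le1$, take $\theta=0$ and $b\in\{-1,1\}$ with $by=-|y|$. For this input,

$$\mathcal LE=-(c+\mathcal LP)\le0.$$

Integrating along straight segments gives

$$E(x,s,t)\le(V-P)(x',s,t')\qquad\text{for all }(x',t')\in\Delta.$$

The integral of $w$ over $\Delta$ is bounded below by a positive constant, uniformly in $(x,t)$. Multiply the last inequality by $w(x')$ and integrate over $\Delta$ and $\mu$. By (15),

$$\int E(x,s,t)\,d\mu(s)\le C\nu^{-24}.$$

Moreover, $P\le V$ and $V_0(x,t)=0$ give $E(x,s,t)\ge-e(y)Q\ge-408\,\mathrm T_\nu(s_1)^2$ for all $s\in\mathbb D$. Lemma 2(2) therefore yields

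$$|E|\le C\nu^{-17/2}\qquad\text{on }\{|x|\le2\}\times\mathbb D\times[\tfrac14,2].$$

Apply (F3) on segments of half-length $\frac12$. The operator norm of the Hessian then satisfies

$$\|\nabla_x^2E\|\le C\nu^{-13/2}\qquad\text{on }\{|x|\le\tfrac32\}\times\mathbb D\times[\tfrac14,2]. \tag{16}$$

**Part 2 of Proof: The direction of $\xi$.** Let

$$Z_d=\{s\in\mathbb D:|\mathrm T_\nu(s_1)|<\nu^{-3/2}\}.$$

The substitution $s_1=\cos\varphi$ shows that its area is at most $C\nu^{-3/2}$.

Fix $s\in\mathbb D\setminus Z_d$. By (6), $e:=e(y)\ge\nu^{-6}/25$. For large $d$, the bound in (16) is thus at most $e/4$. From (5),

$$\xi(x,t)=2\tau e\,x-\nabla_xE,\qquad\text{and}\qquad\xi(0,t)=0\ \text{ for all }t.$$

Let $|x|\le\frac32$ and $\frac14\le t\le2$. Then $\tau\ge1$ and $|\nabla_xE|\le e|x|/4$, so

$$x^T\xi\ge\tfrac78(2\tau e)|x|^2,\qquad|\xi|\le\tfrac98(2\tau e)|x|. \tag{17}$$

Also, $\nabla_x\xi(0,2)$ is positive definite.

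**Part 3 of Proof: The closed loop.** By (5), a greedy input minimizes

$$\xi^Tu-\kappa\theta^2\qquad\text{over}\qquad|\theta|\le1,\quad|u|\le(1-\theta^2)^{3/2}.$$

If $\xi\ne0$, every minimizer has $u$ equal to a nonpositive multiple of $\xi$. If also $\kappa\le0$, then $\theta=0$ and $u=-\xi/|\xi|$.

Since the speed is at most one, $|x(\frac14)|\le\frac54$. On $[\frac14,2]$, Eqs. (7) and (17) give $\frac d{dt}|x|\le-\frac79$ for almost every $t$ with $0<|x(t)|\le\frac32$. Because $\frac54\cdot\frac97<\frac74$, it follows that $x(2)=0$.

Since $\xi(0,t)=0$ and $\nabla_x\xi(0,2)$ is positive definite, there is $\eta>0$ such that $x^T\xi>0$ for $0<|x|<\eta$ and $2\le t\le2+\eta$. There $|x|$ cannot increase, so $x(t)=0$ on $[2,2+\eta]$.

For each $t\in(2,3)$, Eq. (7) gives $\kappa>|\xi|$ on a neighborhood of $(0,t)$. On that neighborhood, $|u|\le1-\theta^2$ implies

$$\xi^Tu-\kappa\theta^2\ge-\kappa+(\kappa-|\xi|)(1-\theta^2).$$

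So every minimizer there has $\theta^2=1$ and $u=0$. Hence $x(t)=0$ on all of $[2,3]$.

By (14), $V(x_0,s,0)=-|y|Q(x_0,0)$, which is exactly the contribution of $a\rho(b)y$ to the cost. By (7), the loss is therefore

$$g(0)-\int_0^3\kappa\theta^2\,dt\ \ge\ 1-\frac18\int_0^1\Gamma=\frac78.$$

To see that a greedy input exists, use (F5) on $[0,2]$ to solve $\dot x\in\arg\min_{|u|\le1}\xi^Tu$, and take $\theta=0$. On $(2,3]$ take $u=0$ and $\theta=1$. Throughout, take $b\in\{-1,1\}$ with $by=-|y|$. This proves Statement 2.

The areas of the sets $Z_d$ are summable, so the final assertion follows from the Borel–Cantelli lemma. ∎

### B. The feasible set contains good controllers

The failure in Theorem 2 is not forced by the degree, the SOS constraints or evenness.

**Proposition 2.** *In Example 2, for all sufficiently large $d\in\mathcal D$, the even polynomial*

$$\tilde P_d=P_d^*-\tfrac1m(1+\tau)(136+|x|^2)$$

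*is feasible for (SOS) and satisfies $\int_{\Lambda\times[0,3]}w|V-\tilde P_d|\le C/d$. From every $(x_0,s)\in X_0$ with $x_0\ne0$, greedy inputs for $\tilde P_d$ exist, and each has loss at most $C/d$.*

*Proof.* The correction adds an SOS polynomial to the terminal constraint. To the HJB constraint it adds $m^{-1}(136+|x|^2-2(1+\tau)x^Tu)$, which is strictly positive on $\Omega\times U\times[0,3]$. Feasibility follows from (F1), and the error bound from (14).

For $\tilde P_d$, Eq. (5) gives

$$\xi=\Big[\big(S_2(\psi-\tau)^2-S_1(\psi+\tau)^2\big)\frac{\psi'(r)}r+2\tau e(y)-\frac{2(1+\tau)}m\Big]x.$$

For $0<r\le\frac12$ we have $S_2(\psi-\tau)^2\le C\varepsilon$, $\psi'(r)/r\le CM$ and $e(y)\le1/m$. The bracket is then at most $CM^{-47}-2/m<0$.

In this region, therefore, $r$ never decreases along a greedy trajectory, and it increases at unit speed when $t\le2$. Thus $r\ge\frac12$ for all $t\ge\frac12$. The same holds for solutions of $\dot x\in\arg\min_{|u|\le1}\xi^Tu$. By (7) these stay where $\kappa\le0$, so they give greedy inputs.

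A greedy input minimizes $c+\mathcal L\tilde P_d$. Compare it with the input having $\theta=0$, $by=-|y|$ and $u=\pm x/r$, for which $c+\mathcal L\tilde P_d=\mathcal LJ+O(1/d)$. There are two cases.

- If $r\ge\frac12$, at most one of $\Gamma_1(\psi+\tau)$ and $\Gamma_2(\psi-\tau)$ is nonzero. By (9) and (10), one choice of sign gives $\mathcal LJ\le C\varepsilon$.
- If $r<\frac12$, then $t\le\frac12$ and both vanish. Again $\mathcal LJ\le C\varepsilon$.

So $c+\mathcal L\tilde P_d\le C/d$ along the trajectory. At $t=3$ we have $r\ge\frac12$, and (9) gives $g-\tilde P_d\le C/d$. Eq. (3) and $\tilde P_d\le V$ complete the proof. ∎

## VIII. Conclusion

The $L^1$ convergence theorem of [1] cannot in general be strengthened to convergence of the closed-loop cost, either almost everywhere or in mean. Neither uniqueness of the solution (Theorem 1) nor integration over the whole reachable set (Theorem 2) suffices on its own. Exact nonnegativity constraints do not help either.

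Our results concern a set of degrees of positive density, not all degrees. Both examples use ties between optimal inputs and a constant state. Theorem 2 does not cover possible solutions with a nonzero $x$-gradient on the ridge, and its trapping neighborhood depends on $d$. We have not tried to minimize the dimension needed for the uniform weight.

## Appendix

**(F1) Putinar's Positivstellensatz [11].** Suppose the set of polynomials $\sigma_0+\sum_i\sigma_ih_i$, with each $\sigma_i$ SOS, contains $R-|\cdot|^2$ for some $R$. Then it contains every polynomial that is strictly positive on $\{h_i\ge0\text{ for all }i\}$.

**(F2) Markov–Lukács theorem [12, §1.21].** A polynomial of degree at most $2j$ that is nonnegative on $[\alpha,\beta]$ equals $\sigma_0(q)+\sigma_1(q)(q-\alpha)(\beta-q)$, with $\sigma_0,\sigma_1$ SOS of degrees at most $2j$ and $2j-2$.

**(F3) Jackson, Bernstein and Nikolskii inequalities [13].**

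- A $C^j$ function on a compact interval is uniformly within $O(M^{-j})$ of a polynomial of degree $M$.
- A trigonometric polynomial $G$ of degree at most $j$ satisfies $\max|G''|\le j^2\max|G|$.
- An algebraic polynomial $h$ of degree at most $j$ satisfies $|h''(0)|\le j^2\max_{[-1,1]}|h|$ and $\max_{[-1,1]}|h|\le(j+1)^2\int_{-1}^1|h|$.

**(F4) Trigonometric Hermite interpolation [14, Ch. X].** If $G$ has degree less than $2\nu$, then

$$G(\varphi)=\sum_{j=1}^{2\nu}\lambda_j(\varphi)\big[G(\varphi_j)+G'(\varphi_j)\sin(\varphi-\varphi_j)\big],\qquad\lambda_j(\varphi)=\frac{\cos^2\nu\varphi}{4\nu^2\sin^2((\varphi-\varphi_j)/2)}.$$

This is the partial fraction expansion of $G/\cos^2\nu\varphi$. The $\lambda_j$ are nonnegative, and taking $G=1$ shows that they sum to one.

**(F5) Existence for differential inclusions [15, Ch. 2].** A differential inclusion with a bounded, upper semicontinuous right side and nonempty compact convex values has an absolutely continuous solution on any compact time interval, from any initial state.

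**Lemma 4.** *Let $\alpha<\beta$, $\deg F\le D$, and $F-\alpha,\ \beta-F\in\mathcal K_D$. If $h$ is a univariate polynomial that is nonnegative on $[\alpha,\beta]$, then $h(F)\in\mathcal K_{(\deg h+2)D}$.*

*Proof.* Apply (F2) with $2j\le\deg h+1$, substitute $q=F$, and use

$$(\beta-\alpha)(F-\alpha)(\beta-F)=(F-\alpha)^2(\beta-F)+(\beta-F)^2(F-\alpha).\qquad∎$$

## References

[1] M. Jones and M. M. Peet, "Polynomial approximation of value functions and nonlinear controller design with performance bounds," arXiv:2010.06828.

[2] J. B. Lasserre, D. Henrion, C. Prieur and E. Trélat, "Nonlinear optimal control via occupation measures and LMI-relaxations," *SIAM J. Control Optim.*, vol. 47, 2008.

[3] L. Yang, H. Dai, A. Amice and R. Tedrake, "Approximate optimal controller synthesis for cart-poles and quadrotors via sums-of-squares," arXiv:2304.12533.

[4] D. Henrion and E. Pauwels, "Linear conic optimization for nonlinear optimal control," arXiv:1407.1650.

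[5] V. Gaitsgory, S. Rossomakhine and N. Thatcher, "Approximate solution of the HJB inequality related to the infinite horizon optimal control problem with discounting," *Dyn. Contin. Discrete Impuls. Syst. Ser. B*, vol. 19, 2012.

[6] D. Lee and H. Yang, "Bellman residual minimization for control: Geometry, stationarity, and convergence," arXiv:2601.18840.

[7] M. Jones and M. M. Peet, "Bounding the error of value functions in Sobolev norm yields bounds on suboptimality of controller performance," arXiv:2502.15421.

[8] K. Kunisch and D. Vásquez-Varas, "Smooth approximation of feedback laws for infinite horizon control problems with non-smooth value functions," arXiv:2312.11981.

[9] R. Bojanic and R. DeVore, "On polynomials of best one sided approximation," *Enseign. Math.*, vol. 12, 1966.

[10] S. Bernstein, "Sur la meilleure approximation de $|x|$ par des polynomes de degrés donnés," *Acta Math.*, vol. 37, 1914.

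[11] M. Putinar, "Positive polynomials on compact semi-algebraic sets," *Indiana Univ. Math. J.*, vol. 42, 1993.

[12] G. Szegő, *Orthogonal Polynomials*, 4th ed. AMS, 1975.

[13] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*. Springer, 1993.

[14] A. Zygmund, *Trigonometric Series*, vol. II. Cambridge Univ. Press, 1959.

[15] J.-P. Aubin and A. Cellina, *Differential Inclusions*. Springer, 1984.
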